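# Exact Convex Hulls for Pipes in Series in the Expansion Planning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**
Lenz and Serrano computed the convex envelope of the potential loss $y\,\mathrm{sgn}(x)|x|^\alpha$, $\alpha>1$, of one pipe with flow $x$ and variable resistance $y$. We convexify any number of pipes in series simultaneously, subject to bounds on flow and resistances but not on potentials. For $n$ pipes with a common flow, we give the convex hull in closed form, using the single auxiliary variable $w=\mathrm{sgn}(x)|x|^\alpha$. The formula is read off from a planar polygon and, for bidirectional flow, yields exact separation in $O(n\log n)$ operations. Convexifying the pipes one at a time, or even $n-1$ at a time, can overestimate the admissible flow by an arbitrary factor. We also give exact semidefinite formulations of polynomial size in two cases: for a common flow and rational $\alpha$, and for arbitrary demands between the pipes and $\alpha=2$. Convex piecewise linear expansion costs can be included by splitting pipes into segments.

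**Keywords** Convex hulls · Simultaneous convexification · Expansion planning of energy networks

**Mathematics Subject Classification** 90C26 · 90C22 · 90C90

## 1 Introduction

Global solvers for the expansion of gas and water networks depend on convex relaxations of the potential loss constraints $z=y\,g(x)$, where
$$g(x)=\mathrm{sgn}(x)|x|^\alpha,\qquad \alpha>1 .$$
Lenz and Serrano [16, Theorem 4.1] determined the convex envelope of $y\,g(x)$ over a box with $\underline x<0<\bar x$ and $0<\underline y<\bar y$. Together with the concave envelope, this is the best relaxation of one such constraint in isolation.

In a network, however, consecutive pipes share their flow, and each resistance also appears in a cost constraint. Separate envelopes allow every constraint to write a point as a different convex combination. The conclusion of [16] proposes simultaneous convexification as a further step. We carry out this step for pipes in series.

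**Contributions**

(i) For $n$ pipes with a common flow, we describe in closed form the convex hull of the system $w=g(x)$, $z_i=y_iw$, $i=1,\dots,n$, over any box in $(x,y)$ (Theorem 4.1). The result holds for every continuous nonconstant $g$. For the signed power with $\underline x<0<\bar x$, it gives exact separation in $O(n\log n)$ operations.

(ii) Under the sign assumptions of [16], we extend its envelope formula to the total loss of $n$ such pipes (Proposition 5.1). We also show that the hulls of all proper subsets of the pipes, taken together, can be weaker than (i) by an arbitrary factor (Proposition 5.2).

(iii) For rational $\alpha=P/Q$, the hull in (i) has an exact formulation with $O(\log P)$ linear matrix inequalities (LMIs) of order $2n+2$ (Theorem 6.1).

(iv) For $\alpha=2$ and arbitrary demands between the pipes, $n+1$ LMIs of order $2n+2$ suffice (Theorem 6.2).

The hull descriptions extend to convex piecewise linear costs at the price of additional variables (Lemma 2.1). The constraints on node potentials are not part of the convexified sets. We report no computational experiments.

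**Outline** Section 2 states the model, and Sect. 3 discusses earlier work and tools. Section 4 derives the closed form, which Sect. 5 compares with the envelope of a single pipe. Section 6 contains the semidefinite formulations, and Sect. 7 concludes.

## 2 Expansion Planning Problem

**Model formulation** We use the split-pipe model of [15, 16]. Each arc $a=(v,v')$ of a connected network has a length $L_a$, a flow $x_a$, a resistance $y_a$, a cost $c_a$ and a potential loss $z_a$. Each node $v$ has a given supply $b_v$ and a potential $\pi_v$. The problem is to minimize $\sum_aL_ac_a$ subject to
$$z_a=y_a\,g(x_a),\qquad x_a\in[\underline x_a,\bar x_a],\quad y_a\in[\underline y_a,\bar y_a],\tag{1a}$$
$$c_a\ge\kappa_a(y_a),\tag{1b}$$
$$\sum_{a\text{ out of }v}x_a-\sum_{a\text{ into }v}x_a=b_v,\tag{1c}$$
$$z_a=\pi_v-\pi_{v'},\qquad \pi_v\in[\underline\pi_v,\bar\pi_v].\tag{1d}$$
The functions $\kappa_a$ are convex and piecewise linear.

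**Pipes in series** Consider a path of $n\geq1$ pipes whose inner nodes have degree two. Since $g$ is odd, we may orient all pipes in the same direction. By (1c), pipe $i$ then carries the flow $x+\delta_i$, with one variable $x$ and constants $\delta_i$. Let $X=[\underline x,\bar x]$ and $Y=\prod_i[\underline y_i,\bar y_i]$, where all intervals have positive length. A pipe with fixed resistance corresponds to a face of $Y$. With $g_i(x)=g(x+\delta_i)$, we study
$$S=\{(x,y,z): x\in X,\ y\in Y,\ z_i=y_i\,g_i(x),\ i=1,\dots,n\}.$$

If the inner nodes have no demand, then all $\delta_i$ are zero and we speak of a *common flow*. In this case we keep the variable $w=g(x)$, which a solver such as SCIP introduces anyway [16, Sect. 5], and define
$$S^w=\{(x,w,y,z): x\in X,\ y\in Y,\ w=g(x),\ z_i=y_iw,\ i=1,\dots,n\}.$$
We write $H_n=\operatorname{conv}S^w$. Its projection onto $(x,y,z)$ is $\operatorname{conv}S$.

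**Expansion costs** A single pipe with its cost already behaves like several pipes with a common flow. Let $\kappa_i$ have breakpoints $\underline y_i=\eta_{i0}<\dots<\eta_{ik_i}=\bar y_i$ and slopes $r_{i1}\le\dots\le r_{ik_i}$. Replace pipe $i$ by $k_i$ *segments* with the same flow, losses $z_{ij}$, and resistances
$$y_{i1}\in[\eta_{i0},\eta_{i1}],\qquad y_{ij}\in[0,\eta_{ij}-\eta_{i,j-1}]\quad(j\ge2).$$

**Lemma 2.1** *Extend $S$ or $S^w$ by the variables $c_i$ and the constraints $c_i\ge\kappa_i(y_i)$. The convex hull of the extended set is obtained from the convex hull for the segments by imposing*
$$y_i=\sum_jy_{ij},\qquad z_i=\sum_jz_{ij},\qquad c_i\ge\kappa_i(\eta_{i0})-r_{i1}\eta_{i0}+\sum_jr_{ij}y_{ij}$$
*and projecting out the segment variables.*

*Proof* For fixed $y_i$, the last right-hand side is minimized by filling the segments in order, and the minimum is $\kappa_i(y_i)$. Hence the extended set is an affine image of the product of the set for the segments with $\mathbb R^n_+$. Taking convex hulls commutes with products and affine maps. □

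From now on we omit the costs.

## 3 Preliminaries on Convex Hulls

The closest earlier result is [16], which describes $\operatorname{conv}S$ for $n=1$. Khajavirad and Sahinidis [11, 12] derive envelopes of products of a convex and a componentwise concave function. Nguyen et al. [20] convexify one bivariate monomial with bounds on its value. Submodularity is used to construct envelopes in [12, 22] and relaxations of composite functions in [8].

Several constraints at once are treated by Liers et al. [17], who generate cuts for junctions of gas networks. For the products $z_i=y_iw$ over a box, without the equation $w=g(x)$, the McCormick inequalities [19] describe the hull. Polyhedral extensions of this case are given in [3, 21]. If $w^2$ is added as a further coordinate, the hull is covered by the second-order cone formulation of Dey and Khajavirad [4], whose size is exponential in $n$; see also [10]. Similarly, a disjunction over the vertices of $Y$ describes $H_n$ with $2^n$ terms. To our knowledge, neither a closed form nor a polynomial-size formulation of $H_n$ has been published.

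The idea behind Sect. 4 comes from statistics. The convex order of probability distributions corresponds to inclusion of their lift zonoids [13], and linear interpolation of points on a Lorenz curve gives the least dispersed distribution consistent with them [6]. Our polygon is the lift zonoid of such a least dispersed distribution of $w$. The proofs do not require this background.

We use three known facts. We write $\operatorname{vex}_D[f]$ for the convex envelope of $f$ over $D$.

**Proposition 3.1** [24, Sect. 7.5.2] *Let $\underline x<0<\bar x$. Let $\beta\in(-1,0)$ solve $(\alpha-1)(-\beta)^\alpha+\alpha(-\beta)^{\alpha-1}=1$, and put $\gamma=\min\{\bar x,\beta\underline x\}$. Then $\varphi=\operatorname{vex}_X[g]$ is the secant of $g$ on $[\underline x,\gamma]$ and equals $g$ on $[\gamma,\bar x]$. It is continuously differentiable with $\varphi'>0$.*

**Proposition 3.2** [18] *A function on $\{0,1\}^n$ is submodular if and only if its Lovász extension is convex. This extension interpolates the function affinely on each simplex $\{1\ge\lambda_{i_1}\ge\dots\ge\lambda_{i_n}\ge0\}$.*

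A *semidefinite formulation* of a set represents it as a projection of the solution set of LMIs and linear constraints.

**Proposition 3.3** [1, 9] *Let $C_j=\{u:\exists v,\ A_j+B_j(u,v)\succeq0\}$, $j=1,\dots,N$, be nonempty and bounded, with $B_j$ linear. Then $\operatorname{conv}\bigcup_jC_j$ consists of the sums $\sum_ju_j$ such that $\nu_jA_j+B_j(u_j,v_j)\succeq0$ for some $v_j$ and some $\nu_j\ge0$ with $\sum_j\nu_j=1$.*

## 4 Computing the Convex Hull for a Common Flow

In this section, $g$ may be any continuous nonconstant function on $X$.

### 4.1 Preliminaries about $S^w$

Let $W=g(X)=[\underline w,\bar w]$. The convex hull of the graph of $g$ has the form
$$K=\{(x,w): w\in W,\ h_-(w)\le x\le h_+(w)\},$$
where $h_-$ is convex, $h_+$ is concave, and both are continuous. In the setting of Proposition 3.1, we have $h_+=\varphi^{-1}$. Thus $h_+$ is affine on $[\underline w,\gamma^\alpha]$ and equals $w^{1/\alpha}$ on $[\gamma^\alpha,\bar w]$. The function $h_-$ is obtained by reflecting $X$.

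We make the invertible affine change of variables
$$\lambda_i=\frac{y_i-\underline y_i}{\bar y_i-\underline y_i},\qquad \zeta_i=\frac{z_i-\underline y_iw}{\bar y_i-\underline y_i}.$$
Then $S^w$ is given by $x\in X$, $w=g(x)$, $\lambda\in[0,1]^n$ and $\zeta=w\lambda$.

We call the $2n$ functions $\lambda_i$ and $1-\lambda_i$ *literals*, and we call $(\lambda_i,\zeta_i)$ and $(1-\lambda_i,w-\zeta_i)$ *literal pairs*. On $S^w$, every literal pair $(\tau,\sigma)$ satisfies $\tau\in[0,1]$ and $\sigma=\tau w$. Hence $H_n$ satisfies the McCormick inequalities
$$\underline w\,\tau\le\sigma\le\bar w\,\tau\qquad\text{for all literal pairs }(\tau,\sigma).\tag{2}$$

### 4.2 Reduction to a Polygon

Fix a point $(w,y,z)$ that satisfies (2), and consider the possibly degenerate polygon
$$Z=\operatorname{conv}\big\{(0,0),\ (1,w),\ (\lambda_i,\zeta_i),\ (1-\lambda_i,w-\zeta_i): i=1,\dots,n\big\}.$$
It has the symmetry $Z=(1,w)-Z$. Adding (2) for the two literal pairs of one pipe gives $w\in W$. With $C=\{(t,s):\underline w\,t\le s\le\bar w\,t\}$, it follows that
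$$Z\subseteq C\cap\big((1,w)-C\big).\tag{3}$$
Every nonzero point of $C$ has $t>0$. So $(0,0)$ is the unique leftmost point of $Z$, and $(1,w)$ is the unique rightmost point.

Let $(t_0,s_0)=(0,0),\dots,(t_m,s_m)=(1,w)$ be the vertices of the lower boundary of $Z$ from left to right. Its edges have the widths and slopes
$$\mu_k=t_k-t_{k-1}>0,\qquad \omega_k=\frac{s_k-s_{k-1}}{\mu_k},\qquad k=1,\dots,m.\tag{4}$$
In particular, $\sum_k\mu_k=1$ and $\sum_k\mu_k\omega_k=w$.

**Lemma 4.1** *We have $\underline w\le\omega_1<\dots<\omega_m\le\bar w$, and $Z$ is the Minkowski sum of the segments $[0,1]\cdot(\mu_k,\mu_k\omega_k)$, $k=1,\dots,m$.*

*Proof* The slopes increase by convexity. Applying (3) to $(t_1,s_1)$ and $(t_{m-1},s_{m-1})$ gives the two bounds.

The lowest point of the Minkowski sum with a given first coordinate is obtained by using the segments in order of increasing slope. Thus the sum and $Z$ have the same lower boundary. Both sets are convex and symmetric about $(1/2,w/2)$, so their upper boundaries agree as well. □

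### 4.3 A Family of Valid Inequalities

**Lemma 4.2** *Let $m\geq1$ and let $u_1<\dots<u_m$ be points of $W$. Let $\ell_k$ be an affine function with slope $\ell_k'$ such that $\ell_k\le h_-$ on $W$ and $\ell_k(u_k)=h_-(u_k)$. Let $(\tau_k,\sigma_k)$, $1\le k<m$, be arbitrary literal pairs, and put $(\tau_0,\sigma_0)=(0,0)$ and $(\tau_m,\sigma_m)=(1,w)$. Then*
$$x\ \ge\ \sum_{k=1}^m\Big(\ell_k(0)(\tau_k-\tau_{k-1})+\ell_k'\,(\sigma_k-\sigma_{k-1})\Big)\tag{5}$$
*is valid for $H_n$. The reverse inequality is valid if the $\ell_k$ instead support $h_+$ from above at the points $u_k$.*

*Proof* It suffices to consider a point of $S^w$. There, the right-hand side equals
$$\sum_{k=1}^m(\tau_k-\tau_{k-1})\,\ell_k(w)=\ell_m(w)+\sum_{k=1}^{m-1}\tau_kd_k,\qquad d_k=\ell_k(w)-\ell_{k+1}(w).$$
The affine function $\ell_k-\ell_{k+1}$ is nonnegative at $u_k$ and nonpositive at $u_{k+1}$. Hence $d_k\ge0$ if $w\le u_k$, and $d_k\le0$ if $w\ge u_{k+1}$. Consequently, $d_k>0$ implies $w<u_{k+1}$ and thus $d_l\ge0$ for all $l>k$.

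Let $j$ be the first index with $d_j>0$, and let $j=m$ if there is none. Since $0\le\tau_k\le1$, the right-hand side is at most
$$\ell_m(w)+\sum_{k=j}^{m-1}d_k=\ell_j(w)\le h_-(w)\le x.$$
The second claim follows by replacing $x$ with $-x$. □

### 4.4 The Convex Hull

**Theorem 4.1** *Let $g$ be continuous and nonconstant on $X$. A point $(x,w,y,z)$ belongs to $H_n$ if and only if it satisfies (2) and*
$$\sum_{k=1}^m\mu_k\,h_-(\omega_k)\ \le\ x\ \le\ \sum_{k=1}^m\mu_k\,h_+(\omega_k),\tag{6}$$
*where $\mu_k$ and $\omega_k$ are the widths and slopes (4) of the lower edges of its polygon $Z$.*

*Proof* Suppose that (2) and (6) hold. By (6), there are $x_k\in[h_-(\omega_k),h_+(\omega_k)]$ with $\sum_k\mu_kx_k=x$. Since $(\lambda_i,\zeta_i)\in Z$, Lemma 4.1 gives numbers $\lambda_i^k\in[0,1]$ with
$$(\lambda_i,\zeta_i)=\sum_k\lambda_i^k\,(\mu_k,\mu_k\omega_k).$$
Therefore
$$(x,w,\lambda,\zeta)=\sum_k\mu_k\,\big(x_k,\ \omega_k,\ \lambda^k,\ \omega_k\lambda^k\big).$$
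Each $(x_k,\omega_k)$ lies in $K$, so it is a convex combination of points $(\xi,g(\xi))$ with $\xi\in X$. The $k$th point on the right is the same combination of the points $(\xi,g(\xi),\lambda^k,g(\xi)\lambda^k)\in S^w$. Hence the given point lies in $H_n$.

Conversely, take a point of $H_n$. It satisfies (2). Each vertex $(t_k,s_k)$ with $0<k<m$ is the value of a literal pair at this point, and we use these pairs in Lemma 4.2.

Let $w^\circ$ be the midpoint of $W$ and let $0<\varepsilon<1$. The points $u_k=(1-\varepsilon)\omega_k+\varepsilon w^\circ$ increase strictly and are interior to $W$, so $h_-$ has supporting lines $\ell_k$ there. At the given point, (5) reads $x\ge\sum_k\mu_k\ell_k(\omega_k)$. Moreover,
$$(1-\varepsilon)\,\ell_k(\omega_k)=\ell_k(u_k)-\varepsilon\ell_k(w^\circ)\ge h_-(u_k)-\varepsilon h_-(w^\circ).$$
Letting $\varepsilon\to0$ gives the left inequality in (6). The right inequality follows in the same way from the second part of Lemma 4.2. □

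We denote the two bounds in (6) by $x_-(w,y,z)$ and $x_+(w,y,z)$. Note that the polygon does not depend on $g$.

**Corollary 4.1** *Let $g(x)=\mathrm{sgn}(x)|x|^\alpha$ and $\underline x<0<\bar x$. One can decide whether a point lies in $H_n$, and otherwise find a violated valid linear inequality, with $O(n\log n)$ arithmetic operations and comparisons and $O(n)$ evaluations of $h_\pm$ and $h_\pm'$.*

*Proof* Check (2). If it holds, compute the convex hull $Z$ of $2n+2$ points in the plane [7] and check (6). By Proposition 3.1, $h_\pm$ are differentiable on all of $W$. If (6) fails, apply Lemma 4.2 with $u_k=\omega_k$ and the literal pairs at the lower vertices of $Z$. At the given point, the right-hand side of the resulting inequality equals the violated bound. □

**Remark 4.1** Eliminating $w$ is a one-dimensional convex problem for every $n$. For fixed $(y,z)$, the values of $w$ that satisfy (2) form an interval $I$. Since $H_n$ is compact and convex, $x_-$ is convex and $x_+$ is concave on $I$. We have $(x,y,z)\in\operatorname{conv}S$ if and only if $I\ne\emptyset$ and $\min_Ix_-\le x\le\max_Ix_+$.

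## 5 Comparison with the Envelope of a Single Pipe

From now on, $g$ is again the signed power. For $n=1$ and $0<\lambda<1$, the polygon is a possibly degenerate parallelogram, and
$$x_\pm=\lambda\,h_\pm\!\Big(\frac\zeta\lambda\Big)+(1-\lambda)\,h_\pm\!\Big(\frac{w-\zeta}{1-\lambda}\Big).$$
Projecting out $w$ gives the region between the two envelopes of [16]. Their explicit formula also extends to the total loss of $n$ pipes, by the submodularity argument of [12, 22].

Assume $\underline x<0<\bar x$ and $\underline y_i>0$ for all $i$. Given $(x,y)\in X\times Y$, number the pipes so that $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_0=1$ and $\lambda_{n+1}=0$. For $k=0,\dots,n$ and $u>0$, define
$$\nu_k=\lambda_k-\lambda_{k+1},\qquad R_k=\sum_{i\le k}\bar y_i+\sum_{i>k}\underline y_i,\qquad u_k=R_k^{1/(\alpha-1)},$$
$$\Xi_k(u)=\begin{cases}\{\underline x\}&\text{if }u<u_k,\\ [\underline x,\gamma]&\text{if }u=u_k,\\ \{\min(\bar x,\ \gamma u/u_k)\}&\text{if }u>u_k.\end{cases}$$

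**Proposition 5.1** *Under these assumptions, there are $u>0$ and $x_k\in\Xi_k(u)$ with $\sum_k\nu_kx_k=x$. For every such choice, the function $f(x,y)=g(x)\sum_iy_i$ satisfies*
$$\operatorname{vex}_{X\times Y}[f](x,y)=\sum_{k=0}^n\nu_kR_k\,\varphi(x_k).$$

*Proof* As $u$ increases, the sets $\sum_k\nu_k\Xi_k(u)$ sweep from $\underline x$ to $\bar x$ without gaps. This proves existence.

The point $y$ is the convex combination, with weights $\nu_k$, of the vertices of $Y$ that define the $R_k$. On the edge of $X\times Y$ given by the $k$th of these vertices, the envelope is at most $R_k\varphi$. This proves "$\le$".

For the converse, put $p=\varphi'(\underline x)\,u^{\alpha-1}$ and $\psi(R)=\min_{\xi\in X}(Rg(\xi)-p\xi)$. By Proposition 3.1, $\Xi_k(u)$ is the set of minimizers of $R_k\varphi(\xi)-p\xi$ on $X$. Hence $\psi(R_k)=R_k\varphi(x_k)-px_k$.

Since $\psi$ is concave, $y'\mapsto\psi(\sum_iy_i')$ is submodular on the vertices of $Y$. Its Lovász extension $\Psi$ is convex by Proposition 3.2, and concavity gives $\Psi(y')\le\psi(\sum_iy_i')$ on $Y$. So $(x',y')\mapsto px'+\Psi(y')$ is a convex underestimator of $f$. Its value at $(x,y)$ is $px+\sum_k\nu_k\psi(R_k)=\sum_k\nu_kR_k\varphi(x_k)$. □

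Finding $u$ amounts to solving one monotone piecewise linear equation with at most $2n+2$ breakpoints. For $n=1$, this is [16, Theorem 4.1]. When $x_0<\bar x$, the cases $u<u_1$, $u=u_1$ and $u>u_1$ give for $x_0$ the values denoted there by $T_{x,y}(\underline x)$, $x_{rl}$ and $x_{rr}$.

The simultaneous hull is stronger than the envelope already for one pipe with its cost.

**Example 5.1** Let $\alpha=2$, $X=[-1,3]$ and $Y=[0.1,1.9]$, and let $\kappa$ have a kink at $y=1$. The point $(1,1)$ is the midpoint of $(3,0.1)$ and $(-1,1.9)$, where the losses are $0.9$ and $-1.9$. Thus the envelopes and (1b) admit $(x,y,z,c)=(1,1,-0.5,\kappa(1))$.

However, $(1,\kappa(1))$ is an extreme point of the epigraph of $\kappa$. A point of the hull of Lemma 2.1 with these values of $y$ and $c$ is therefore a combination of points with $y=1$ only. At $x=1$, the hull enforces $z\ge\varphi(1)=1$, which is the true loss.

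Next we show that no pipe can be left out of (6) in general.

**Proposition 5.2** *Let $n\ge2$, $\alpha>1$, $\Gamma\ge1$ and $Y$ be given. There are an interval $X$ with $\underline x<0<\bar x$ and a point $(x,w,y,z)$ satisfying (2) such that:*

(a) *for every $i$, deleting $(y_i,z_i)$ gives a point in the hull $H_{n-1}$ of the other pipes;*

(b) *$x\ge\Gamma\,x_+(w,y,z)>0$.*

*Proof* Choose $M$ with $M^{1-1/\alpha}\ge\Gamma(n+1)$, and let $X=[-1,M^n]$. Since $\gamma<1$, we have $h_+(u)=u^{1/\alpha}$ on $[1,\bar w]$. Put $\Sigma=\sum_{k=0}^nM^{-k}$ and, for $k=0,\dots,n$,
$$\mu_k=M^{-k}/\Sigma,\qquad \omega_k=M^{\alpha k}\in W.$$
Define $w=\sum_k\mu_k\omega_k$ and $(\lambda_i,\zeta_i)=\sum_{k<i}(\mu_k,\mu_k\omega_k)$. Then (2) holds.

The points $(\lambda_i,\zeta_i)$ form a strictly convex chain below the segment from $(0,0)$ to $(1,w)$, and the other literal pairs lie above this segment. So the lower edges of $Z$, numbered from $0$, have widths $\mu_k$ and slopes $\omega_k$. This gives $x_+=(n+1)/\Sigma$. Let $x=M^{1-1/\alpha}/\Sigma$, so that (b) holds.

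Deleting pipe $i$ merges the edges $i-1$ and $i$. All terms of the new upper bound in (6) are positive, and the merged edge contributes
$$(\mu_{i-1}+\mu_i)^{1-1/\alpha}(\mu_{i-1}\omega_{i-1}+\mu_i\omega_i)^{1/\alpha}\ \ge\ \mu_{i-1}^{1-1/\alpha}(\mu_i\omega_i)^{1/\alpha}=x.$$
The new lower bound is at most $x_+\le x$, because $H_{n-1}$ is a projection of $H_n$. Theorem 4.1 gives (a). □

A point with property (a) satisfies, for every pipe, both the envelopes of [16] and the standard factorable relaxation.

## 6 Semidefinite Formulations

The terms in (6) depend on which literal pairs are vertices of $Z$. We now give fixed systems of convex constraints that avoid this case distinction. They combine LMIs with linearized products of literals, as in the reformulation-linearization technique. Relaxations of this kind are exact for submodular quadratic programs over a box in at most three variables [2], but not in general [25].

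Both proofs use the following identity.

**Lemma 6.1** *Let $q_1,\dots,q_m$ and $\tau_1,\dots,\tau_{m-1}$ be real numbers. Put $\tau_0=0$, $\tau_m=1$ and $d_k=q_k-q_{k+1}$. Then*
$$\sum_{k=1}^mq_k^2(\tau_k-\tau_{k-1})=\Big(\sum_{k=1}^mq_k(\tau_k-\tau_{k-1})\Big)^2+\sum_{j,k=1}^{m-1}d_jd_k\,\tau_{\min(j,k)}\big(1-\tau_{\max(j,k)}\big).\tag{7}$$

*Proof* Since $q_k=q_m+\sum_{j\ge k}d_j$, summation by parts turns the left-hand side into
$$q_m^2+2q_m\sum_kd_k\tau_k+\sum_{j,k}d_jd_k\,\tau_{\min(j,k)}.$$
The square equals $(q_m+\sum_kd_k\tau_k)^2$. Subtracting it gives (7). □

### 6.1 Common Flow and Rational Exponents

Let $\alpha=P/Q$ with integers $P>Q\ge1$, and put $\theta=1/\alpha$ and $L=\lceil\log_2P\rceil$. We adapt the usual representation of rational powers [1] and its version for matrix geometric means [5].

Form the sorted list of $P-Q$ zeros, $2^L-P$ copies of $\theta$, and $Q$ ones. Its mean is $\theta$. Halve the list repeatedly. The list changes its value at most twice, so at most $2L$ of the resulting blocks, including the whole list, are nonconstant. Let $J$ consist of $0$, $1$ and the means of the nonconstant blocks. Then $J$ contains $\theta$, and hence the mean of every block. The two halves of a nonconstant block have different means. So for every $j\in J\setminus\{0,1\}$ we can fix $\Delta_j>0$ with $j\pm\Delta_j\in J$.

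Let $e_0,\dots,e_n$ be the unit vectors of $\mathbb R^{n+1}$, and let $v=(1,\lambda)$. The literals are the functions $l^\top v$ with $l\in\mathcal L=\{e_i,\ e_0-e_i: 1\le i\le n\}$. If $\underline x\ge0$, then $h_-$ is affine and $h_+(w)=w^\theta$. In this case, consider symmetric matrices $T_j$, $j\in J$, of order $n+1$ and the system
$$\begin{gathered}
\text{(2)},\qquad h_-(w)\le x\le e_0^\top T_\theta e_0,\qquad T_0e_0=(1,\lambda),\qquad T_1e_0=(w,\zeta),\\
l^\top T_0\,l'\ge0,\quad l^\top T_1\,l'\ge0\qquad(l,l'\in\mathcal L),\\
\begin{pmatrix}T_{j-\Delta_j}&T_j\\T_j&T_{j+\Delta_j}\end{pmatrix}\succeq0\qquad(j\in J\setminus\{0,1\}).
\end{gathered}\tag{8}$$

**Theorem 6.1** *Let $\alpha=P/Q>1$. If $\underline x\ge0$, then (8) is a semidefinite formulation of $H_n$. For arbitrary $X$, the set $H_n$ has a semidefinite formulation with at most $4\lceil\log_2P\rceil$ LMIs of order $2n+2$ and $O(n^2)$ linear constraints.*

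*Proof* The second claim follows from the first by splitting $X$ at zero, using that $g$ is odd, and applying Proposition 3.3. So let $\underline x\ge0$.

A point of $S^w$ satisfies (8) with $T_j=w^jvv^\top$, where $w^0=1$. Hence the projection of (8) contains $H_n$. Conversely, take a solution of (8), with the data (4) of its polygon. Since $h_-$ is affine, the left inequality in (6) holds. By Theorem 4.1, it remains to prove
$$e_0^\top T_\theta e_0\le\sum_k\mu_k\omega_k^\theta.\tag{9}$$

*Step 1: Bounding $T_\theta$ by $T_0$ and $T_1$.* The LMIs for the smallest and largest elements of $J\setminus\{0,1\}$ show that $T_0,T_1\succeq0$. For $\varepsilon>0$, write
$$T_0+\varepsilon I=U^\top U,\qquad T_1+\varepsilon I=U^\top\Lambda U,$$
with $U$ invertible and $\Lambda$ diagonal and positive definite. The matrices $\tilde T_j=U^{-\top}T_jU^{-1}$ satisfy the same LMIs. Let $c_j$ be the least real number with $\tilde T_j\preceq c_j\Lambda^j$. Then $c_0,c_1\le1$.

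For $j\notin\{0,1\}$, write $\Delta=\Delta_j$ and choose $a\ne0$ with $\tilde T_ja=c_j\Lambda^ja$. Testing the $j$th LMI with the vector $(\Lambda^{\Delta}a,-a)$ gives
$$0\le(c_{j-\Delta}-2c_j+c_{j+\Delta})\;a^\top\Lambda^{j+\Delta}a.$$
Thus the largest index at which $c_j$ is maximal is $0$ or $1$. It follows that $c_\theta\le1$, so
$$e_0^\top T_\theta e_0\le\sum_i\Lambda_{ii}^\theta\,(Ue_0)_i^2.$$

*Step 2: An integral bound.* As in the theory of operator means [14], we use, for $r,t>0$,
$$t^\theta=C_\theta\int_0^\infty\frac{rt}{r+t}\,r^{\theta-2}\,dr,\qquad \frac{rt}{r+t}\,s^2=\min_{s'\in\mathbb R}\big(r(s')^2+t(s-s')^2\big),$$
where $C_\theta=\sin(\pi\theta)/\pi$. Let $u=u(r)\in\mathbb R^{n+1}$ be continuous in $r$. Taking $t=\Lambda_{ii}$, $s=(Ue_0)_i$ and $s'=(Uu)_i$ and summing over $i$ yields
$$e_0^\top T_\theta e_0\le C_\theta\int_0^\infty\Big(r\,u^\top(T_0+\varepsilon I)u+(e_0-u)^\top(T_1+\varepsilon I)(e_0-u)\Big)r^{\theta-2}\,dr.\tag{10}$$

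*Step 3: Choosing $u$ from the polygon.* For $0<k<m$, let $l_k\in\mathcal L$ correspond to a literal pair with value $(t_k,s_k)$. Put $l_0=0$ and $l_m=e_0$. Then
$$(l_k-l_{k-1})^\top T_0e_0=\mu_k,\qquad (l_k-l_{k-1})^\top T_1e_0=\mu_k\omega_k.$$
Fix $\eta>0$ and define
$$q_k=\frac{\omega_k+\eta}{r+\omega_k+\eta},\qquad u=\sum_kq_k(l_k-l_{k-1}),$$
so that $e_0-u=\sum_k(1-q_k)(l_k-l_{k-1})$. This choice does not depend on $\varepsilon$. Moreover, $r\|u\|^2+\|e_0-u\|^2=O(\min\{r,1\})$, which is integrable against $r^{\theta-2}$. Letting $\varepsilon\to0$ shows that (10) holds with $\varepsilon=0$.

A symmetric matrix $T$ defines a linear functional on the polynomials of degree at most two in $\lambda$ by $(a^\top v)(b^\top v)\mapsto a^\top Tb$. For $T_0$ and $T_1$, this functional is nonnegative on products of two literals. We apply it to (7) with $\tau_k=l_k^\top v$, using the sequence $(q_k)$ for $T_0$ and $(1-q_k)$ for $T_1$. Both sequences are monotone, so all $d_jd_k$ are nonnegative. We obtain
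$$r\,u^\top T_0u+(e_0-u)^\top T_1(e_0-u)\le\sum_k\mu_k\big(rq_k^2+\omega_k(1-q_k)^2\big)\le\sum_k\mu_k\frac{r(\omega_k+\eta)}{r+\omega_k+\eta}.$$
Integration gives $e_0^\top T_\theta e_0\le\sum_k\mu_k(\omega_k+\eta)^\theta$, and $\eta\to0$ proves (9). □

For the Hazen–Williams exponent $\alpha=1.852=463/250$, this uses at most 36 LMIs for any number of pipes.

### 6.2 Intermediate Demands

With demands between the pipes, the functions $g_i$ differ and Theorem 4.1 does not apply. For $\alpha=2$, we can still certify every valid inequality by means of (7).

**Theorem 6.2** *Suppose that $X$ is the union of $N$ nondegenerate closed intervals, on each of which every $g_i$ is a monotone polynomial of degree at most two. Then $\operatorname{conv}S$ has a semidefinite formulation with $N$ LMIs of order $2n+2$ and $O(Nn^2)$ variables and linear constraints. For $g_i(x)=(x+\delta_i)|x+\delta_i|$ with arbitrary $\delta_i$, one can take $N\le n+1$.*

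*Proof* For the last claim, split $X$ at the points $-\delta_i$. By Proposition 3.3, it suffices to treat $N=1$. After an affine change of $x$, we may assume $X=[0,1]$.

*Step 1: The formulation.* Consider the polynomials of degree at most two in $x$ and of total degree at most two in $\lambda$. They form a space of dimension $O(n^2)$. The variable of the formulation is a linear functional $E$ on this space, subject to
$$E[1]=1,\qquad E[q^2]\ge0,\qquad E[b\,\tau\tau']\ge0.\tag{11}$$
Here $q$ ranges over the span of $1,x,\lambda_i,x\lambda_i$, which gives one LMI of order $2n+2$. Further, $\tau$ and $\tau'$ range over the literals, and $b\in\mathcal B=\{x^2,\ x(1-x),\ (1-x)^2\}$. Summing over complementary literals gives $E[b\tau]\ge0$ and $E[b]\ge0$. Since $1=x^2+2x(1-x)+(1-x)^2$, we also have $0\le E[\tau]\le1$.

We map $E$ to the point with coordinates $E[x]$, $E[y_i]$ and $E[y_ig_i(x)]$. The image of (11) is convex. It contains $S$, because evaluations at points of $[0,1]^{n+1}$ satisfy (11). Since $\operatorname{conv}S$ is compact, it remains to show $E[F]\ge0$ whenever $F$ arises from an affine function that is nonnegative on $S$ by substituting $z_i=y_ig_i(x)$.

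*Step 2: Ordering the pipes.* In such an $F$, the coefficient of $\lambda_i$ is an affine function of $g_i(x)$ and hence monotone in $x$. Choosing $\tau_i\in\{\lambda_i,1-\lambda_i\}$ suitably, we can write
$$F=r_0(x)+\sum_{i=1}^n\tau_ir_i(x),$$
where all $r_i$ have degree at most two and $r_1,\dots,r_n$ are nondecreasing on $[0,1]$. Number the pipes so that $E[\tau_1]\le\dots\le E[\tau_n]$. Put $m=n+1$, $\tau_0=0$, $\tau_m=1$ and $F_k=r_0+\sum_{i=k}^nr_i$ for $k=1,\dots,m$. Then
$$F=\sum_{k=1}^mF_k\,(\tau_k-\tau_{k-1}).$$
Each $F_k$ is the restriction of $F$ to a vertex of $Y$, so $\underline F_k=\min_{[0,1]}F_k\ge0$. By the numbering, $E[\sum_k\underline F_k(\tau_k-\tau_{k-1})]\ge0$. With $G_k=F_k-\underline F_k$, it suffices to prove
$$E\Big[\sum_kG_k\,(\tau_k-\tau_{k-1})\Big]\ge0.\tag{12}$$

*Step 3: The structure of the $G_k$.* Let $\xi_k$ be the smallest zero of $G_k$ in $[0,1]$. The difference $G_k-G_{k+1}$ is nondecreasing, nonpositive at $\xi_k$, and nonnegative at $\xi_{k+1}$. Hence
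$$G_k(0)\le G_{k+1}(0),\qquad G_k(1)\ge G_{k+1}(1).\tag{13}$$
Moreover, $\xi_k\le\xi_{k+1}$, as in the monotonicity theorem of Topkis [23]. Otherwise the difference would be positive at $\xi_{k+1}$ and nonpositive at the larger point $\xi_k$.

We use the classical Markov–Lukács form of a nonnegative quadratic. Put
$$q_k(x)=\sqrt{G_k(1)}\;x-\sqrt{G_k(0)}\,(1-x).$$
Since $G_k-q_k^2$ vanishes at $0$ and $1$, we have $G_k=q_k^2+\rho_k\,x(1-x)$ for a number $\rho_k$. There are three cases.

- If $\xi_k=0$, then $\rho_k=G_k'(0)\ge0$.
- If $0<\xi_k<1$, then $G_k$ is a nonnegative multiple of $(x-\xi_k)^2$, and $\rho_k=0$.
- If $\xi_k=1$, then $\rho_k=-G_k'(1)\ge0$.

As $k$ increases, the cases occur in this order, and $G_k'\ge G_{k+1}'$ on $[0,1]$. So the nonnegative sequence $(\rho_k)$ is nonincreasing up to some index $j$ and nondecreasing afterwards.

*Step 4: The certificate.* By (13), each $d_k=q_k-q_{k+1}$ is a nonnegative combination of $x$ and $1-x$. The product of any two of them is therefore a nonnegative combination of the elements of $\mathcal B$. Now (7) and (11) give
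$$E\Big[\sum_kq_k^2\,(\tau_k-\tau_{k-1})\Big]\ge0.$$
Furthermore,
$$\sum_{k=1}^m\rho_k(\tau_k-\tau_{k-1})=\rho_j+\sum_{k<j}(\rho_k-\rho_{k+1})\,\tau_k+\sum_{k=j}^{m-1}(\rho_{k+1}-\rho_k)(1-\tau_k)$$
is a nonnegative combination of $1$ and literals. So $E$ is nonnegative on its product with $x(1-x)$. Adding the two parts proves (12). □

**Corollary 6.1** *Let $\alpha=2$, and suppose that every arc lies on at most one undirected cycle of the network. Then the convex hull of all $(x,y,z,c)$ satisfying (1a)–(1c) has a semidefinite formulation whose size is polynomial in the number of arcs and cost breakpoints.*

*Proof* We may assume that the set is nonempty. Equation (1c) fixes the flow on every bridge and leaves one parameter for each cycle. The cycles are arc-disjoint, so the flow bounds restrict each parameter to its own interval. The set is thus a Cartesian product over bridges and cycles.

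A factor with fixed flow is a polyhedron. Every other factor is affinely isomorphic to a set $S$ extended by costs, so Lemma 2.1 and Theorem 6.2 apply. The convex hull of the product is the product of the convex hulls. □

## 7 Conclusion

We extended the envelope of Lenz and Serrano from one pipe to the simultaneous convex hull of any number of pipes with a common flow. One planar polygon determines this hull, and the gain over separate envelopes can be arbitrarily large. The hull has a polynomial-size semidefinite formulation for every rational $\alpha>1$. For $\alpha=2$, such a formulation also exists with intermediate demands.

Our results do not cover intermediate demands for $\alpha\ne2$, and they do not include the potential constraints (1d) in the convexification. The effect of the cuts (5) on branch-and-bound remains to be tested.
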